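\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage{a4wide}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\stmt}[2]{\par\vspace{2mm}\noindent\textbf{#1:} {\itshape #2}\par\vspace{2mm}}
\newcommand{\pf}{\noindent\emph{Proof:} }
\newcommand{\epf}{\hfill$\square$\par\vspace{2mm}}

\title{\LARGE \bf About the exact growth of disturbance gains in a vehicle chain with time-headway control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a chain of $N$ double-integrator vehicles which follow a leader with a constant time headway, using feedback from the spacing errors. Disturbances and errors are measured in $L_p$ over time and in $\ell_q$ over the vehicles. For all $1\le p,q\le\infty$ and any number of integrators in the controller, we find the best order in $N$ of the disturbance-to-error gain under linear control. The lower bounds cover heterogeneous, time-varying and centralized controllers whose gain, apart from the integrators and a fixed filter, is bounded independently of $N$. Identical predecessor-following controllers attain them. In particular, the impossibility of $(L_2,\ell_2)$ string stability with bounded DC gain, due to Farnam and Sarlette, holds for every pair $(p,q)$. This corrects their statement that PD control achieves $(L_2,\ell_\infty)$ string stability: that gain grows at best like $\sqrt{\log N}$, and the peak-to-peak gain like $\log N$. With identical rational controllers, one integrator is necessary and sufficient to achieve $(L_\infty,\ell_\infty)$ string stability, and three to achieve all the variants together. Adding linear feedback of bounded gain from the relative velocities leaves the logarithmic lower bounds in force, provided these velocities are counted among the outputs.
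\end{abstract}

\section{Introduction}

A vehicle chain is called string stable when the effect of disturbances on the inter-vehicle distances can be bounded independently of the number $N$ of vehicles \cite{SH,Rev}. Identical linear controllers which only see the distance to the predecessor cannot provide this \cite{Seiler}. The usual remedy is a time headway, which makes the desired distance increase with velocity. A large enough headway prevents the amplification of a single disturbance along the chain \cite{KM}.

When all vehicles are disturbed, one needs the stronger notion of $(L_p,\ell_q)$ string stability. It asks for a gain bounded in $N$, with inputs and outputs both measured in $L_p$ over time and $\ell_q$ over the vehicles. Farnam and Sarlette \cite{FS} examined it for $p=2$ and identical controllers $K(s)$ acting on the spacing error. They proved that $(L_2,\ell_2)$ string stability is impossible if $K(0)$ is finite, and traced this to the disturbance on the leader. They also stated that a PD controller achieves $(L_2,\ell_\infty)$ string stability, and they left the $(L_\infty,\ell_\infty)$, or BIBO, version open. In \cite{FS2} they showed that a PID controller achieves the $(L_2,\ell_2)$ version, and extended the impossibility to a class of communicating controllers. Their impossibility result for other norms \cite{FS3} concerns homogeneous discrete-time controllers without absolute velocity, so it excludes time headway. The positive results in $\ell_\infty$ of \cite{BJ,MRS,Silva} give the vehicles a common reference. The recent $(L_2,\ell_\infty)$ criterion of \cite{LDZ} needs a vehicle-to-vehicle transfer function of $H_\infty$ norm below one, whereas here its DC gain equals one.

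The present paper determines the optimal order of the gain, for feedback from the spacing errors, for all $p$ and $q$ and any number $\nu$ of integrators. The optimal gain has order $N^{1/q-\nu/2}$ when this exponent is positive and is bounded when it is negative. In the three borderline cases it is an explicit power of $\log N$. There are three main consequences.

(i) With linear control of bounded DC gain, $(L_p,\ell_q)$ string stability fails for \emph{every} $(p,q)$. This remains true for heterogeneous, time-varying and centralized controllers, as long as the gain of the whole controller array is bounded in $N$, in the sense of Section \ref{ssec:ctrl}. For $q<\infty$ linearity is not needed.

(ii) For $q=\infty$ the obstruction comes from the disturbances on the followers. In particular, the $(L_2,\ell_\infty)$ statement \cite[Thm.~3]{FS} does not hold. We locate the gap in its proof and compute the true asymptotic gain.

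(iii) Among identical rational controllers, we characterize those which are $(L_p,\ell_q)$ string stable. A filtered PID controller solves the BIBO problem for any positive headway.

The tools come from harmonic analysis. The estimates on powers of a transfer function follow the stability theory of difference schemes \cite{Th,BTW}. For identical controllers, the logarithms at $q=\infty$ are related to the failure of $\ell_\infty$ maximal regularity \cite{KP}. To reach general linear controllers, we adapt the averaging of operators over translations used by Henkin for spaces of smooth functions \cite{He}; see \cite{KMS} for the anisotropic theory. We combine it with a multiscale weight, modeled on the fact that pure derivatives do not control a mixed derivative in the sup norm \cite{dLM}.

Section \ref{sec:set} fixes the setting and collects preliminary estimates. The lower bounds are proved in Section \ref{sec:neg} and matched in Section \ref{sec:pos}. Section \ref{sec:ex} works out the PD example.

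\section{Problem Setting}\label{sec:set}

\subsection{Model of the chain}

Let $x_i$ be the deviation of vehicle $i$ from a nominal motion at constant speed, where $i=0$ is the leader. As in \cite{FS}, the dynamics and spacing errors are
\begin{equation}\label{eq:model}
\ddot x_i=u_i+d_i\quad(0\le i\le N),\qquad e_i=x_{i-1}-x_i-h\dot x_i\quad(1\le i\le N),
\end{equation}
with controls $u_i$, disturbances $d_i$, $u_0=0$ and a fixed headway $h>0$. We write $w_i=\dot x_{i-1}-\dot x_i$ for the relative velocities, and
$$H(s)=\frac1{1+hs}\,.$$
The signals in \eqref{eq:model} are real and vanish for $t<0$. The symbol $s$ is the derivative in the sense of distributions, and rational functions of $s$ act by causal convolution. A rational function is \emph{stable} if it is proper with poles in the open left half plane. On test signals defined on all of $\mathbb R$, transfer functions act as Fourier multipliers. The two conventions agree for polynomials and stable functions.

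\subsection{Definitions of string stability and growth rates}

For $1\le p,q\le\infty$ and a vector $z$ of signals, let $\|z\|_{p,q}$ be the $\ell_q$ norm of the sequence $(\|z_i\|_p)_i$. The exponent conjugate to $p$ is $p'$, and $\langle f,g\rangle=\int fg\,dt$.

\stmt{Definition ($(L_p,\ell_q)$ String Stability)}{The gain $\gamma_N(p,q)$ is the supremum of $\|e\|_{p,q}/\|d\|_{p,q}$ over the nonzero disturbances of finite norm. The chain is $(L_p,\ell_q)$ string stable if $\sup_N\gamma_N(p,q)<\infty$.}

For linear controllers this is equivalent to the $\epsilon$--$\delta$ formulation used in \cite{FS}. We also denote by $\tilde\gamma_N(p)$ the supremum of $\max(\|e\|_{p,\infty},\|w\|_{p,\infty})/\|d\|_{p,\infty}$. To describe the growth of these gains, put
$$\theta(p)=\max(1/2,\,1/p)\quad\text{for }p<\infty,\qquad\theta(\infty)=1,$$
and for integers $\nu\ge0$ and $N\ge2$,
\begin{equation}\label{eq:Gamma}
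\Gamma_N(\nu,p,q)=\begin{cases}
N^{1/q-\nu/2}&\text{if }1/q>\nu/2,\\
1&\text{if }1/q<\nu/2,\\
(\log N)^{\theta(p)}&\text{if }(\nu,q)=(0,\infty),\\
(\log N)^{\theta(p')-1/2}&\text{if }(\nu,q)=(1,2),\\
(\log N)^{\theta(p')}&\text{if }(\nu,q)=(2,1).
\end{cases}
\end{equation}
Logarithms are natural. The letters $c,C$ denote positive constants which depend neither on $N$ nor on the running indices.

\subsection{Considered controllers}\label{ssec:ctrl}

A general controller is a map $\cK$ from $e=(e_1,\dots,e_N)$ to $u=(u_1,\dots,u_N)$ such that the closed loop has a unique solution for each $d$ of finite norm. Fix $\kappa>0$ and a stable rational filter $F$ with $F(0)=1$. We say that $\cK$ is in the class $\cC_\nu$ if
\begin{equation}\label{eq:class}
\|s^\nu F\,\cK e\|_{p,q}\le\kappa\,\|e\|_{p,q}\qquad\text{for all $e$ of finite norm.}
\end{equation}
Thus $\cK$ contains at most $\nu$ integrators, and $\nu=0$ expresses bounded DC gain. The filter is there to allow derivative action and other controller poles. The class $\cC_0^{\rm lin}$ consists of the linear $\cK\in\cC_0$ which also satisfy $\|\cK Fe\|_{p,q}\le\kappa\|e\|_{p,q}$. For a transfer matrix, this is the same condition as \eqref{eq:class}.

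No structure is imposed on $\cK$. It may depend on $N$ and on time, treat the vehicles differently, and send any $e_l$ to any vehicle. Actuator lags and delays can be absorbed in it.

The controllers of \cite{FS} are the \emph{identical} ones, $u_i=K(s)e_i$. We take $K=\alpha/\beta$ with coprime real polynomials, and let $\nu\geq 0$ be the order of its pole at $0$. We call $K$ \emph{stabilizing} if $\chi=s^2\beta+(1+hs)\alpha$ is Hurwitz and the leading terms of its two summands do not cancel. Write $\beta=s^\nu\beta_1$ with $\beta_1(0)=1$, and take $F=\beta_1/(1+s)^m$ with $m$ large. Then $s^\nu FK$ is stable. So $K$ is in $\cC_\nu$, and in $\cC_0^{\rm lin}$ if $\nu=0$, with $F$ and $\kappa$ independent of $N$.

For stabilizing $K$, the functions
$$T=\alpha/\chi,\qquad L_0=\beta/\chi,\qquad L=(1+hs)L_0,\qquad P=s^2L_0^2$$
are stable and strictly proper. At the origin, $L_0$ vanishes to order $\nu$ and $P$ to order $2\nu+2$. From $x_i=Tx_{i-1}+L_0d_i$ we get
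\begin{eqnarray}
e_i&=&T^{i-1}L_0\,d_0+\sum_{l=1}^{i-1}T^{i-1-l}P\,d_l-L\,d_i\,,\label{eq:e}\\
w_i&=&T^{i-1}\frac{1-T}{s}\,d_0+\sum_{l=1}^{i-1}T^{i-1-l}s(1-T)L_0\,d_l-sL_0\,d_i\,,\label{eq:w}
\end{eqnarray}
where \eqref{eq:e} is the representation used in \cite{FS}. Since $1/T=1+hs+s^2/K$, we have $T(0)=1$, $T'(0)=-h$ and
$$|T(j\omega)|^{-2}=1+\sigma\omega^2+O(\omega^4),\qquad\sigma=h^2-2/K(0).$$
We call $K$ \emph{admissible} if it is stabilizing, $\sigma>0$, and the classical headway condition
\begin{equation}\label{eq:A}
|T(j\omega)|<1\qquad\text{for all }\omega\ne0
\end{equation}
holds. For $\nu\ge1$ we have $\sigma=h^2>0$ automatically. The following examples use the factor $1/(1+hs)$ in the controller, as in \cite{KM,FS2}.

\stmt{Proposition 1}{For every $h>0$, $\nu\ge0$ and $\lambda>\sqrt3/h$, the proper controller
$$K_\nu(s)=\frac{(s+\lambda)^{\nu+2}-s^{\nu+2}}{s^\nu(1+hs)}$$
is admissible. Here $K_0$ is a filtered PD controller and $K_1$ a filtered PID controller.}

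\pf The roots of $\chi$ lie in $\{-\lambda,-1/h\}$, and its leading terms do not cancel since $K_\nu$ is proper. We have $T=H(1-z^{\nu+2})$ with $z=s/(s+\lambda)$. On the imaginary axis $|z|\le\min(1,|\omega|/\lambda)$, so
$$|T(j\omega)|^2\le\frac{(1+|z|^2)^2}{1+h^2\omega^2}\le\frac{1+3\omega^2/\lambda^2}{1+h^2\omega^2}\,.$$
This gives \eqref{eq:A} and $\sigma>0$.\epf

\subsection{Frequency bands and powers of $T$}

For a multiplier $m$, let $\|m\|_*$ be the total variation of its impulse response. It bounds the gain of $m$ on every $L_p$, and $\|H\|_*=1$. Fix a smooth, real, even function $\psi$, equal to $1$ on $[-1,1]$ and supported in $[-3/2,3/2]$. For $n\ge0$ put
$$\psi_n(\omega)=\psi(2^n\omega),\qquad\Delta_n=\psi_n-\psi_{n+1},\qquad\Omega_n=\{\omega:\ 3/4\le2^n|\omega|\le1\},$$
and put $\Delta_{-1}=1-\psi_0$. The bands $\Omega_n$ are disjoint and $\Delta_n=1$ on $\Omega_n$. The next result says that the $n$-th band survives for about $4^n$ vehicles.

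\stmt{Proposition 2}{Let $T$ come from an admissible controller, or let $T=H$. Let $Q$ be stable and strictly proper, with a zero of order $r\ge0$ at the origin.

(a) For $k\ge0$ and $n\ge-1$ we have $\|T^kQ\Delta_n\|_*\le C2^{-nr}e^{-ck4^{-n}}$. For $n\geq0$ and $0\le k\le4^n$ we have $\|T^kQ\psi_n\|_*\le C2^{-nr}$.

(b) For $k\ge0$ we have $\|T^kQ\|_*\le C(1+k)^{-r/2}$.

(c) Let $Z$ be rational with $Z(s)=O(|s|^r)$ at the origin, now with $r\in\mathbb Z$. There is $n_0\geq1$ such that $\|H^kZ\Delta_n\|_*\le C2^{-nr}$ for all $n\ge n_0$ and all integers $|k|\le4^{n+1}$.}

\pf We use the Carlson--Beurling inequality $\|m\|_*\le C\|m\|_2^{1/2}\|m'\|_2^{1/2}$, valid when $m,m'\in L_2(\mathbb R)$ \cite{BTW}. In particular $\|m\|_*\le Ca$ if $m$ is supported in $|\omega|\le2^{1-n}$, with $|m|\le a$ and $|m'|\le2^na$.

A delay does not change $\|\cdot\|_*$, so we may replace $T$ by $U(\omega)=e^{jh\omega}T(j\omega)$, which satisfies $U'(0)=0$. On $|\omega|\le2$ we have $|U|\le e^{-c\omega^2}$ and $|U'|\le C|\omega|$, hence
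$$|U^k|\le e^{-ck\omega^2},\qquad|(U^k)'|\le Ck|\omega|e^{-ck\omega^2}.$$
On $|\omega|\le2^{1-n}$ we have $|Q|\le C2^{-nr}$ and $|Q'|\le C2^{n}2^{-nr}$. This proves (a) for $n\ge0$; in the first estimate, a factor $1+k4^{-n}$ is absorbed by decreasing $c$. On $|\omega|\ge1$, the supremum of $|T|$ is below $1$, $T'$ is bounded, and $Q,Q'\in L_2$. So $T^kQ\Delta_{-1}$ and its derivative are exponentially small in $L_2$, which settles $n=-1$.

For (b), take the least $M\geq0$ with $4^M\ge k$, write $1=\psi_M+\sum_{n=-1}^{M-1}\Delta_n$, and add the bounds of (a).

For (c), take $T=H$, and choose $n_0$ so that $Z$ has no pole on the supports involved. On the support of $\Delta_n$ we have $|\log U|\le C4^{-n}$ and $|(\log U)'|\le C2^{-n}$. Thus $|U^k|\le C$ and $|(U^k)'|\le C2^n$ for both signs of $k$, and we conclude as in (a).\epf

The exponent $\theta(p)$ enters through the following signals. They are the usual examples for the sharpness of embeddings between $L_p$ and Besov spaces.

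\stmt{Proposition 3}{Let $I$ be a set of $M\ge1$ nonnegative integers. There are real Schwartz functions $g$ and $f_n$, $n\in I$, such that $f_n$ has spectrum in $\Omega_n$ and
$$\|f_n\|_p\le1,\qquad\|g\|_{p'}\le1,\qquad\sum_{n\in I}\langle f_n,g\rangle\ge c\,M^{\theta(p)},$$
where $c>0$ depends only on $p$.}

\pf We give the functions up to normalization. Fix a real Schwartz function $\varphi$ with spectrum in $\Omega_0$ and $\varphi(0)=1$.

For $p=\infty$, take $f_n(t)=\varphi(2^{-n}t)$ and let $g$ be the impulse response of $\psi$. Then $\langle f_n,g\rangle=f_n(0)=1$.

For $p\le2$, take $f_n(t)=2^{-n/p}\varphi(2^{-n}(t-t_n))$ and $g(t)=\sum_n2^{-n/p'}\varphi(2^{-n}(t-t_n))$. The spectra are disjoint, so $\langle f_n,g\rangle=\|\varphi\|_2^2$. If the $t_n$ are far enough apart, then $\|g\|_{p'}\le2M^{1/p'}\|\varphi\|_{p'}$. The normalized sum is thus at least $cM^{1/p}$.

For $2<p<\infty$, let $\omega_n=\frac78\,2^{-n}$, $f_n(t)=\varphi(t/\tau)\cos\omega_nt$ and $g=\sum_nf_n$. For large $\tau$, the spectrum of $f_n$ lies in $\Omega_n$ and $\langle f_n,g\rangle=\tau\|\varphi\|_2^2/2$. Also $\|f_n\|_p\le\tau^{1/p}\|\varphi\|_p$. As $\tau\to\infty$, $\|g\|_{p'}^{p'}/\tau$ tends to $\|\varphi\|_{p'}^{p'}$ times the mean of the periodic function $|\sum_n\cos\omega_nt|^{p'}$. This mean is at most $(M/2)^{p'/2}$ because $p'<2$. The normalized sum is thus at least $cM^{1/2}$.\epf

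\stmt{Proposition 4}{Let $T,Q$ be as in Proposition 2, with $r\ge1$, and put
$$S_N=\sup_{\|g\|_p\le1}\big\|(T^kQg)_{0\le k<N}\big\|_{p,q}\,.$$
Then $S_N\le C\,\Gamma_N(r,p,q)$. If $T=H$, then $S_N\ge c\,\Gamma_N(r,p,q)$ for large $N$, even when $g$ is restricted to $C_c^\infty(0,\infty)$.}

\pf If $rq\ne2$, the upper bound follows from Proposition 2(b). If $rq=2$, then $q\in\{1,2\}$ and the target is $(\log N)^{\theta(p')-1+1/q}$. For $p\in\{1,\infty\}$ we have $\theta(p')=1$, so Proposition 2(b) suffices again.

Now let $rq=2$ and $1<p<\infty$. Let $\|g\|_p\le1$, $b_n=\|\Delta_ng\|_p$ and $\bar p=\max(p,2)$. The Littlewood--Paley inequality states that $\|(\sum_{n\geq0}|\Delta_ng|^2)^{1/2}\|_p\le C\|g\|_p$ \cite[Thm.~6.1.2]{Gr}. It implies $\sum_{n\ge0} b_n^{\bar p}\le C$, by Minkowski's inequality if $p\le2$ and by $\ell_2\subset\ell_p$ if $p\ge2$.

Take $4^{M-1}<N\le4^M$ and split $g=\Delta_{-1}g+\psi_Mg+\sum_{n=0}^{M-1}\Delta_ng$. By Proposition 2(a), the first two pieces contribute at most $C+CN^{1/q}2^{-Mr}\le C$. Since $\Delta_n=(\Delta_{n-1}+\Delta_n+\Delta_{n+1})\Delta_n$, the rest contributes at most $C$ times the $\ell_q$ norm of
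$$a_k=\sum_{n=0}^{M-1}2^{-nr}e^{-ck4^{-n}}b_n\,.$$
If $(r,q)=(2,1)$, then $\sum_ka_k\le C\sum_nb_n$. If $(r,q)=(1,2)$, then
$$\sum_ka_k^2\le C\sum_{n,m}2^{-|n-m|}b_nb_m\le C\sum_nb_n^2 .$$
In both cases H\"older's inequality gives $\|a\|_q\le CM^{1/q-1/\bar p}$. This is the claim, as $1/\bar p=1-\theta(p')$.

For the lower bound, Proposition 2(c) with $Z=1/Q$ gives $\|\Delta_ng\|_p\le C2^{nr}\|H^kQg\|_p$ for $n\ge n_0$ and $4^n\le k<4^{n+1}$. With $I=\{n\ge n_0:4^{n+1}\le N\}$ we obtain
$$\big\|(H^kQg)_{k<N}\big\|_{p,q}\ge c\,\big\|\big(2^{n(2/q-r)}\|\Delta_ng\|_p\big)_{n\in I}\big\|_q\,.$$
If $rq\ne2$, take a Schwartz function $g$ of unit norm with spectrum in $\Omega_n$, where $n=\max I$ if $rq<2$ and $n=n_0$ if $rq>2$. If $rq=2$, take $g$ from Proposition 3 with $p'$ in place of $p$. Since $\langle f_n,g\rangle=\langle f_n,\Delta_ng\rangle$, we have $\sum_{n\in I}\|\Delta_ng\|_p\ge c|I|^{\theta(p')}$, and H\"older's inequality gives the result. Finally, approximation and translation bring $g$ into $C_c^\infty(0,\infty)$.\epf

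\section{Impossibility results and lower bounds on the gain}\label{sec:neg}

In the theorems of this section, $c$ and $N_0$ depend only on $h,F,\nu,p,q$. The bounds therefore apply as well when $\kappa$ is allowed to grow with $N$.

\subsection{Disturbances on the followers only, $d_0=0$}

Here $x_0=0$, so $e=Dx$, where $x=(x_1,\dots,x_N)$ and $D$ is the $N\times N$ matrix whose nonzero entries are $D_{ii}=-(1+hs)$ and $D_{i,i-1}=1$. Let $X$ be the space of $N$-tuples of $L_p$ signals on $[0,\infty)$, with norm $\|\cdot\|_{p,\infty}$.

Any motion $x$ is the closed-loop response to the disturbance $s^2x-\cK Dx$. We will use this to split $x$ into a part driven by its acceleration and a part driven by its spacing error. The next proposition, which involves no controller, shows that such a splitting must have a large norm.

\stmt{Proposition 5}{Let $V$ be stable and rational with $V(0)=1$. Suppose that bounded linear operators $A,B$ on $X$ satisfy
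\begin{equation}\label{eq:split}
Vs^2Dy=s^2As^2y+DBDy\qquad\text{for all }y\in C_c^\infty(0,\infty)^N.
\end{equation}
Then $\|A\|+\|B\|\ge c(\log N)^{\theta(p)}$ for $N\ge N_0$, where $c$ and $N_0$ depend only on $h,V,p$.}

\pf \emph{Step 1: averaging over time.} Write $f^\tau=f(\cdot-\tau)$. For $f,g\in C_c^\infty(\mathbb R)$, the function $\tau\mapsto\langle A_{il}f^\tau,g^\tau\rangle$ is defined, bounded and continuous for large $\tau$. Let $\bar A_{il}(f,g)$ be the limit of its Ces\`aro means along a fixed ultrafilter tending to $+\infty$. These bilinear forms satisfy, for each row $i$,
\begin{equation}\label{eq:row}
\Big|\sum_l\bar A_{il}(\phi_l,g)\Big|\le\|A\|\,\max_l\|\phi_l\|_p\,\|g\|_{p'}\,,
\end{equation}
so they extend by continuity to Schwartz functions. They are invariant under a common translation of $f$ and $g$. Differentiating this invariance gives $\bar A_{il}(sf,g)=-\bar A_{il}(f,sg)$. Hence, after averaging, a derivative applied to the output of $A_{il}$ can be moved to its input. We define $\bar B_{il}$ in the same way.

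For $2\le i\le N$ and $1\le l\le N-1$, the entry $(i,l)$ of \eqref{eq:split} now gives, for all Schwartz functions $f,g$,
\begin{eqnarray}
\langle Vs^2D_{il}f,g\rangle&=&\bar A_{il}(s^4f,g)+\bar B_{i-1,l+1}(f,g)-\bar B_{i-1,l}(H^{-1}f,g)\nonumber\\
&&-\,\bar B_{i,l+1}(H^{-1}f,g)+\bar B_{il}(H^{-2}f,g).\label{eq:entry}
\end{eqnarray}

\emph{Step 2: test signals.} Take $n_0\ge1$ valid in Proposition 2(c) for both $Z=s^{\pm2}H/V$. Let $I=\{n\ge n_0:4^n\le N/6\}$, so that $|I|\ge c\log N$ for large $N$. Take $f_n$ and $g$ from Proposition 3, and put $v_n=s^{-2}HV^{-1}f_n$. These are Schwartz functions. Since $f_n=\Delta_nf_n$,
\begin{equation}\label{eq:vn}
\|H^ks^4v_n\|_p\le C4^{-n},\qquad\|H^kv_n\|_p\le C4^n\qquad\text{for }|k|\le4^{n+1}.
\end{equation}
Insert $f=H^{l-i}v_n$ in \eqref{eq:entry} and write $b^n_{il}=\bar B_{il}(H^{l-i-2}v_n,g)$. The powers of $H$ match, and we obtain
\begin{equation}\label{eq:entry2}
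(\delta_{l,i-1}-\delta_{li})\langle f_n,g\rangle=\bar A_{il}(H^{l-i}s^4v_n,g)+b^n_{i-1,l+1}-b^n_{i-1,l}-b^n_{i,l+1}+b^n_{il}\,.
\end{equation}

\emph{Step 3: averaging over the vehicles.} Let $\rho$ be the uniform probability distribution on the integers of $[N/3,2N/3]$, so that $\sum_i|\rho_{i+1}-\rho_i|\le C/N$. Fix a smooth $\eta$ supported in $[-1,1]$, with $\eta(\xi)=\xi$ for $|\xi|\le1/2$. Put $\eta_n(k)=4^n\eta(4^{-n}k)$.

Multiply \eqref{eq:entry2} by $\rho_i\eta_n(i-l)$ and sum over $i$, $l$ and $n\in I$. Only indices $i,l\in[N/6,5N/6]$ occur, so \eqref{eq:entry2} is valid for all of them. Since $\eta_n(1)-\eta_n(0)=1$, the left side becomes
\begin{equation}\label{eq:left}
\sum_{n\in I}\langle f_n,g\rangle\ge c(\log N)^{\theta(p)}.
\end{equation}
It remains to bound the right side by $C(\|A\|+\|B\|)$. We write $k=i-l$.

The terms in $A$ add up to $\sum_i\rho_i\sum_l\bar A_{il}(\phi_{il},g)$, with $\phi_{il}=\sum_n\eta_n(k)H^{-k}s^4v_n$. We have $|\eta_n(k)|\le C|k|$, and $\eta_n(k)=0$ for $|k|\ge4^n$. By \eqref{eq:vn},
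$$\|\phi_{il}\|_p\le C\sum_{n:\,4^n>|k|}|k|\,4^{-n}\le C.$$
By \eqref{eq:row}, these terms contribute at most $C\|A\|$.

In the other terms, the total coefficient of $b^n_{il}$ is
\begin{equation}\label{eq:coef}
\rho_i\big[\eta_n(k+2)-2\eta_n(k+1)+\eta_n(k)\big]+(\rho_{i+1}-\rho_i)\big[\eta_n(k+2)-\eta_n(k+1)\big].
\end{equation}
Both brackets vanish for $|k|>4^n+2$. For the other $k$ we have $|k+2|\le4^{n+1}$, so \eqref{eq:vn} bounds the input $H^{-k-2}v_n$ of $b^n_{il}$ by $C4^n$.

The first bracket is $O(4^{-n})$, and it vanishes unless $4^n/2-2\le|k|\le4^n+2$. For given $k$ this leaves at most two values of $n$. So the weighted sum over $n$ of the inputs has norm at most $C$, and \eqref{eq:row} for $B$ bounds this part by $C\|B\|\sum_i\rho_i=C\|B\|$.

The second bracket is $O(1)$. The weighted sum of the inputs then has norm at most $C\sum_{n\in I}4^n\le CN$. This part is thus at most $CN\|B\|\sum_i|\rho_{i+1}-\rho_i|\le C\|B\|$. Comparison with \eqref{eq:left} ends the proof.\epf

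\stmt{Theorem 1}{Let $1\le p\le\infty$, $q=\infty$ and $\cK\in\cC_0^{\rm lin}$. For $N\ge N_0$,
$$\gamma_N(p,\infty)\ \ge\ \frac{c\,(\log N)^{\theta(p)}-\kappa}{1+\kappa^2}\,,$$
even if the disturbances are restricted to $d_0=0$.}

\pf Let $\gamma$ be the gain for $d_0=0$, which we may assume finite. Let $R$ be the linear closed-loop map from $d\in X$ to $x$. Then $\|DR\|\le\gamma$. From $s^2R=\mathrm{Id}+\cK DR$ and \eqref{eq:class} we get $\|Fs^2R\|\le\|F\|_*+\kappa\gamma$.

For $y\in C_c^\infty(0,\infty)^N$, the motion $x=Fy$ solves the closed loop with $d=Fs^2y-\cK FDy\in X$. By uniqueness,
$$Fy=RFs^2y-R\cK FDy.$$
Apply $Fs^2D$ and recall that $F$, $s$ and $D$ commute. This gives \eqref{eq:split} with $V=F^2$, $A=FDRF$ and $B=-(Fs^2R)(\cK F)$. Their norms satisfy $\|A\|\le\|F\|_*^2\gamma$ and $\|B\|\le\kappa(\|F\|_*+\kappa\gamma)$. Proposition 5 yields $(1+\kappa^2)\gamma+\kappa\ge c(\log N)^{\theta(p)}$.\epf

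The restriction to feedback from $e$ matters in Theorem 1. The well-known headway law $u_i=(w_i+\lambda e_i)/h$ with $\lambda>0$, see e.g.~\cite{Raj}, gives $\dot e_i=-\lambda e_i-hd_i$ on the ideal model \eqref{eq:model}. Its spacing errors are therefore bounded in every norm. The next result shows that such laws only move the growth to the relative velocities.

\stmt{Theorem 2}{Let $1\le p\le\infty$ and $u=\cK e+\cK'w$, where $\cK,\cK'$ are linear and the closed loop is uniquely solvable. Assume that $\cK F$ and $\cK'F$ have norm at most $\kappa$ on $X$. For $N\ge N_0$,
$$\tilde\gamma_N(p)\ \ge\ \frac{c\,(\log N)^{\theta(p)}}{1+\kappa}\,,$$
even if the disturbances are restricted to $d_0=0$.}

\pf Let $\tilde\gamma<\infty$ be the gain for $d_0=0$, and let $R$ be as above. Since $w=se+hs^2x$, we have $Hs^2x=(Hw-sHe)/h$. So both $DR$ and $Hs^2R$ have norm at most $C\tilde\gamma$. The motion $x=FHy$ is produced by $d=J_1s^2y+J_2Dy$, where
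$$J_1=FH-h\,\cK'FH,\qquad J_2=-\cK FH-\cK'F\,sH$$
have norm at most $C(1+\kappa)$. Applying $Hs^2D$ to $FHy=RJ_1s^2y+RJ_2Dy$ gives \eqref{eq:split} with $V=FH^2$, $A=HDRJ_1$ and $B=Hs^2RJ_2$. Proposition 5 now applies.\epf

\subsection{Disturbance on the leader only}

All the remaining cases of \eqref{eq:Gamma} are forced by the leader, and here the controller may be nonlinear.

\stmt{Theorem 3}{Let $1\le p,q\le\infty$ and $\cK\in\cC_\nu$. The following hold even if only the leader is disturbed.

(a) If $\nu=0$, then $\gamma_N(p,q)\ge N^{1/q}/\kappa$ for all $N$.

(b) If $\nu\ge1$, then $\gamma_N(p,q)\ge c\,\Gamma_N(\nu,p,q)/(1+\kappa)$ for $N\ge N_0$.}

\pf Assume the gain finite and let $d_i=0$ for $i\ge1$. From \eqref{eq:model}, $\ddot x_i=H\ddot x_{i-1}-Hs^2e_i$. Iterating gives, for any controller,
\begin{equation}\label{eq:lead}
H^id_0=u_i+\sum_{l=1}^iH^{i-l+1}s^2e_l\,.
\end{equation}

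(a) Let $W=(1+\tau s)^{-2}$ with $\tau>0$, so that $\|W\|_*=1$ and $\|s^2W\|_*\le4/\tau^2$. Applying $FW$ to \eqref{eq:lead} gives
$$\big\|(H^iFWd_0)_{1\le i\le N}\big\|_{p,q}\le\big(\kappa+4N\|F\|_*/\tau^2\big)\|e\|_{p,q}\,.$$
Take $d_0(t)=\phi(\epsilon t)$ with $0\ne\phi\in C_c^\infty(0,\infty)$. Each $H^iFW$ is stable with DC gain one, so $\|H^iFWd_0\|_p/\|d_0\|_p\to1$ as $\epsilon\to0$. The gain is thus at least $N^{1/q}/(\kappa+4N\|F\|_*/\tau^2)$. Now let $\tau\to\infty$.

(b) Put $Q=s^\nu FH^{\nu+3}$. Applying $s^\nu FH^{\nu+2}$ to \eqref{eq:lead} gives
$$H^{i-1}Qd_0=H^{\nu+2}s^\nu Fu_i+\sum_{l=1}^iH^{i-l}s^2Q\,e_l\,.$$
The function $s^2Q$ is stable and strictly proper, with a zero of order $\nu+2\ge3$ at the origin. So $\sum_{k\ge0}\|H^ks^2Q\|_*\le C$ by Proposition 2(b). Young's inequality in the vehicle index gives
$$\big\|(H^kQd_0)_{0\le k<N}\big\|_{p,q}\le(\kappa+C)\|e\|_{p,q}\,,$$
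and the lower bound of Proposition 4 finishes the proof.\epf

Theorem 1 and Theorem 3(a) together show that, for fixed $F$ and $\kappa$, no sequence of controllers in $\cC_0^{\rm lin}$ is $(L_p,\ell_q)$ string stable, whatever $p$ and $q$. Their proofs also work for $h=0$, where $H=1$ and Proposition 2(c) is immediate. The case $p=q=2$ with identical controllers is \cite[Thm.~2]{FS}.

\section{Attaining the lower bounds with identical controllers}\label{sec:pos}

The orders found above are reached without heterogeneity, time variation or communication. In fact every admissible controller reaches them.

\stmt{Theorem 4}{Let $K$ be admissible, with a pole of order $\nu\ge0$ at the origin. For all $1\le p,q\le\infty$ there are $c,C>0$ such that, for all $N\ge2$,
$$c\,\Gamma_N(\nu,p,q)\le\gamma_N(p,q)\le C\,\Gamma_N(\nu,p,q),\qquad\tilde\gamma_N(p)\le C\,\Gamma_N(\nu,p,\infty).$$}

\pf The lower bound follows from Theorems 1 and 3 for large $N$, and from $\gamma_N>0$ for the other $N$. For the upper bound we use \eqref{eq:e}, whose last term has gain at most $\|L\|_*$.

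Let $\nu\ge1$. The term in $d_0$ has gain at most $C\Gamma_N(\nu,p,q)$, by Proposition 4 with $Q=L_0$. By Young's inequality and Proposition 2(b), the sum has gain at most $\sum_k\|T^kP\|_*\le C\sum_k(1+k)^{-\nu-1}\le C$.

Let $\nu=0$. By Proposition 2(b), the term in $d_0$ has gain at most $CN^{1/q}$ and the sum has gain at most $C\log N$. This suffices for $q<\infty$. For $q=\infty$ we use duality. The adjoint of a real convolution is its conjugate by time reversal, so
\begin{equation}\label{eq:dual}
\sup_{\max_k\|z_k\|_p\le1}\Big\|\sum_{k<N}T^kPz_k\Big\|_p=\sup_{\|g\|_{p'}\le1}\ \sum_{k<N}\|T^kPg\|_{p'}\,,
\end{equation}
with signals on $\mathbb R$. Proposition 4 bounds the right side by $C\Gamma_N(2,p',1)=C(\log N)^{\theta(p)}$.

Finally consider \eqref{eq:w} with $q=\infty$. Its first and last terms have bounded gain, by Proposition 2(b). In the sum, $s(1-T)L_0$ is stable and strictly proper, with a zero of order $\nu+2$ at the origin. For $\nu\ge1$ the gains of the terms are summable. For $\nu=0$ we apply \eqref{eq:dual} with $s(1-T)L_0$ in place of $P$.\epf

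\stmt{Corollary}{Let $h>0$ and let $K$ be rational and stabilizing, with a pole of order $\nu$ at the origin. The chain with $u_i=K(s)e_i$ is $(L_p,\ell_q)$ string stable if and only if \eqref{eq:A} holds and
$$\nu\ \ge\ \begin{cases}
1&\text{if }q>2,\text{ or if }q=2\text{ and }1<p\le2,\\
3&\text{if }q=1,\\
2&\text{otherwise.}
\end{cases}$$}

\pf By \eqref{eq:Gamma}, the condition on $\nu$ says exactly that $\Gamma_N(\nu,p,q)$ is bounded. It is necessary by Theorems 1 and 3. Together with \eqref{eq:A} it is sufficient by Theorem 4, since $\nu\ge1$ implies $\sigma>0$.

To see that \eqref{eq:A} is necessary, suppose that $T(j\omega_0)=|T(j\omega_0)|\,z$ has modulus at least $1$ for some $\omega_0\ne0$. Then $\beta(j\omega_0)\ne0$, as otherwise $T=H$ at this point. Hence $P(j\omega_0)\ne0$. Take $d_0=0$ and $d_l(t)=\mathrm{Re}(z^le^{j\omega_0t})\,\phi(\epsilon t)$, with $0\neq\phi\in C_c^\infty(0,\infty)$. As $\epsilon\to0$, the $d_l$ have asymptotically equal norms, and all the terms of the sum in \eqref{eq:e} have the same phase. So the limit of $\|e_i\|_p/\|d_1\|_p$ is at least $(i-1)|P(j\omega_0)|-|L(j\omega_0)|$, and $\gamma_N(p,q)$ is unbounded.\epf

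In particular, for every $h>0$, the filtered PID controller $K_1$ of Proposition 1 is $(L_p,\ell_\infty)$ string stable for all $p$, with bounded gain to the relative velocities too. For $p=\infty$ this answers the BIBO question of \cite{FS}, without any sign condition on the impulse response of $T$. The controller $K_3$ is string stable for all $(p,q)$ at once. The case $p=q=2$, $\nu=1$ agrees with \cite[Thm.~2]{FS2}.

\section{Example}\label{sec:ex}

We return to the PD controller $K(s)=bs+a$, with $a,b>0$ and $ah^2>2$. Here $\chi=(1+hb)s^2+(b+ha)s+a$ and
\begin{equation}\label{eq:pd}
|\chi(j\omega)|^2-|K(j\omega)|^2=\mu\,\omega^2+(1+hb)^2\omega^4,\qquad\mu=a(ah^2-2)=a^2\sigma,
\end{equation}
so $K$ is admissible.

The proof of \cite[Thm.~3]{FS} starts by bounding the $(L_2,\ell_\infty)$ gain of the sum in \eqref{eq:e} by $\max_\omega\sum_k|T^kP|$. This quantity is indeed bounded in $N$. However, it does not bound the gain, because different vehicles can be disturbed at different frequencies.

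To see this, group the vehicles by the exponent $k=N-1-l$ in $e_N$. Give each vehicle with $4^n\le k<4^{n+1}$ a disturbance of unit energy in the band $\Omega_n$, with a common amplitude spectrum and with the phase that compensates $T^kP$. On this band $|T^kP|$ has order $4^{-n}$, so the group contributes a signal whose norm has order one. There are about $\log_4N$ groups and their contributions are orthogonal, which gives $\sqrt{\log N}$. The following computation finds the constant. It is independent of Sections \ref{sec:neg} and \ref{sec:pos}, apart from the duality identity \eqref{eq:dual}.

\stmt{Theorem 5}{For $K(s)=bs+a$ with $a,b>0$ and $ah^2>2$,
$$\lim_{N\to\infty}\frac{\gamma_N(2,\infty)}{\sqrt{\log N}}=\frac1{a(ah^2-2)}\,.$$}

\pf Let $\Sigma_N$ be the value of \eqref{eq:dual} for $p=2$. It is nondecreasing in $N$. By approximation and translation, it is unchanged if the $z_k$ must vanish for $t<0$. The first and last terms of \eqref{eq:e} have bounded gain since $|T|\le1$. Hence $\gamma_N(2,\infty)=\Sigma_{N-1}+O(1)$.

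By \eqref{eq:pd} we have $|P|/(1-|T|^2)\le1/\mu$, that is, $\sum_{k\ge0}(k+1)|T^kP|^2\le\mu^{-2}$ at every frequency. For $\|g\|_2\le1$, the Cauchy--Schwarz inequality and Parseval's identity give
$$\sum_{k<N}\|T^kPg\|_2\le\Big(\sum_{k<N}\frac1{k+1}\Big)^{1/2}\Big(\sum_{k\geq0}(k+1)\|T^kPg\|_2^2\Big)^{1/2}\le\frac{\sqrt{1+\log N}}\mu\,.$$

Conversely, let $g$ have unit energy, distributed over $N^{-1/2}\le|\omega|\le1$ with density proportional to $1/|\omega|$. The substitution $\omega=\xi/\sqrt k$ gives
$$k^2\log N\;\|T^kPg\|_2^2=2\int_{\sqrt{k/N}}^{\sqrt k}\big|T(j\xi/\sqrt k)\big|^{2k}\,\big|kP(j\xi/\sqrt k)\big|^2\,\frac{d\xi}\xi\,.$$
When $k\to\infty$ and $k/N\to0$, Fatou's lemma shows that the lower limit of the right side is at least $2a^{-4}\int_0^\infty\xi^3e^{-\sigma\xi^2}d\xi=\mu^{-2}$. So for each $\epsilon>0$ there is $k_0$ such that
$$\|T^kPg\|_2\ge\frac{1-\epsilon}{\mu\,k\sqrt{\log N}}\qquad\text{for }k_0\le k\le N/k_0 .$$
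Summing over $k$ gives $\liminf\Sigma_N/\sqrt{\log N}\ge(1-\epsilon)/\mu$.\epf

For the values $a=b=1/6$ and $h=5$ simulated in \cite{FS}, the gain is asymptotic to $\frac{36}{13}\sqrt{\log N}$. This growth is very slow, and it concerns worst-case disturbances. It does not conflict with the apparent saturation observed there for $150$ vehicles under pseudo-random inputs.

\section{Conclusion}

For a double-integrator chain with time headway and linear feedback from the spacing errors, with gain bounded as in Section \ref{ssec:ctrl}, the best order of the disturbance gain is $\Gamma_N(\nu,p,q)$. It is set by the number of integrators and the two norms. Heterogeneity, time variation and communication do not improve it. Without an integrator no $(L_p,\ell_q)$ string stability is possible: the leader prevents it for $q<\infty$ and the followers for $q=\infty$. One integrator is enough for all the $\ell_\infty$ versions, including the BIBO one.

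Two points remain open. The logarithmic bounds of Theorems 1 and 2 use linearity, and we do not know which nonlinear controllers obey them. Also, the model has no measurement noise or saturation, and both would have to be examined before using several integrators in practice.

\end{document}
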